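# A COMPLETE CLASS THEOREM FOR ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

Perturbations of the data are given a cost which is quadratic for rounding errors and bounded for gross errors. An estimator is judged, at every data set and parameter value, by its largest squared error net of this cost. If the parameter space is a closed convex set in a Hilbert space, or any Hadamard space, the undominated estimators are exactly those whose squared increments never exceed the cost, and they form a complete class. For compact convex parameter sets, estimators which are exactly minimax under a fixed bound on the expected cost can therefore be chosen qualitatively robust at every distribution. A local version, valid where the given estimator has bounded oscillation, covers unbounded parameters and retains affine equivariance. It yields a functional of location and scatter with gross-error breakdown point ½ at the normal model, which satisfies a local Lipschitz condition throughout each contamination neighborhood of radius less than ½, with constants independent of the dimension. No efficient algorithm is claimed.

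**1. Introduction and motivation.** There are two classical ways of calling an estimator robust. Huber (1964) asks that its error be small near the model. Hampel (1971) asks for continuity, in a sense which allows for slight rounding of all observations and gross errors in a few. The first requirement does not give the second away from the model. Minimum distance functionals have nearly the least possible bias, yet can behave erratically just off the model (Donoho and Liu (1988a), (1988b)). Regression estimators with a high breakdown point can jump when one observation is moved slightly (Hettmansperger and Sheather (1992), Ellis (1998)). One would like to know whether this is an accident of the constructions or a price that must be paid, especially in high dimension.

We show that for squared error, and in the following sense, continuity costs nothing. Let an adversary change the data from $x$ to $y$ at the price $\Lambda c(x,y)$, where $c$ describes rounding and gross errors together. If the parameter space is closed and convex, every estimator $S$ can be replaced by an estimator $T$ which does at least as well against this adversary, for every data set and every parameter value, and which satisfies

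$$|T(x)-T(y)|^2\le \Lambda c(x,y)\qquad\text{for all }x,y.$$

No estimator with this property can be improved in the same sense (Theorem 1). No model or independence is assumed, and no constant is lost. For compact parameter spaces the result passes to minimax problems with a bound on the expected cost (Theorem 2).

With a bounded cost, these statements are informative only for bounded estimators. Moreover, no fixed measure of rounding is affine invariant. Theorem 3 removes both limitations by a different construction, on the set of data where the given estimator has bounded oscillation. Theorem 4 applies it to normal location and scatter, and hence to regression with normal carriers.

The proof of Theorem 1 follows the scheme of adding one point at a time, which goes back to Kirszbraun (1934). Our extension corollary is known for metric costs and Hilbert targets (Minty (1970)), and for squared distances on spaces of nonnegative curvature (Lang and Schroeder (1997)). The complete class statement, and the fact that the truncated quadratic cost admits an exact theorem, appear to be new. The penalized loss and its duality with a budget are standard in robust optimization (Blanchet and Murthy (2019)).

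The closest statistical work is that of Davies (1993). In fixed dimension, he constructs equivariant functionals with high breakdown point: one of dispersion which is locally Lipschitz, and one of regression which is Lipschitz at models with normal errors. Chen, Gao and Ren (2018) and Chao and Dobriban (2023) determine minimax errors under gross errors and under transport perturbations, respectively. Iverson, Kamath, Mouzakis and Smith (2026) study the sensitivity of estimators of a normal mean at clean samples. Our bounds compare two data sets which may both be heavily contaminated.

**2. Definition and some properties of the cost.** Let $\mathscr X$ be a set of possible data. A *cost* is a symmetric function $c:\mathscr X\times\mathscr X\to[0,\infty)$ which vanishes on the diagonal.

DEFINITION. A cost fulfills condition (E) iff for all $y,z\in\mathscr X$ and $0<w<1$ there is a $y'\in\mathscr X$ such that

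$$\text{(E)}\qquad (1-w)\,c(x,y')+w\,c(x,z)\le c(x,y)+\frac{w}{1-w}\,c(z,y)\qquad\text{for all }x .$$

Let $\Omega$ be a separable Hilbert space, $\mathscr F$ the set of probability measures on it, and $\mathscr F_n$ the set of empirical measures of $n$ points. Put

$$c_0(a,b)=\min\{|a-b|^2,1\},\qquad c(P,Q)=\min E\,c_0(X,Y),\tag{1}$$

where the minimum is over all couplings of $P$ and $Q$. The unit of length, which separates rounding from gross errors, is arbitrary. If $\pi$ is the Prokhorov distance, the theorem of Strassen (1965) and Markov's inequality give $\pi^3\le c\le\pi+\pi^2$.

LEMMA 1. *Condition* (E) *holds for every metric, for $c_0$ on $\Omega$, and for the cost* (1) *on $\mathscr F$ and on $\mathscr F_n$.*

PROOF. For a metric take $y'=y$. For $c_0$ take $y'=y$ if $|y-z|\ge1$; the left side of (E) is then at most $c_0(x,y)+w$. If $|y-z|<1$, take $y'=(y-wz)/(1-w)$. The left side never exceeds 1, which settles the case $|x-y|\ge1$. The remaining case follows from the identity

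$$(1-w)|x-y'|^2+w|x-z|^2=|x-y|^2+\frac{w}{1-w}|y-z|^2 .$$

On $\mathscr F$, let $(Y,Z)$ be an optimal coupling of the two given measures. Form $Y'$ from $(Y,Z)$ by the rule above, and take its law. For any third measure, glue to $(Y,Z)$ a variable $X$ which is optimally coupled with $Y$, and take expectations in (E) for $c_0$. On $\mathscr F_n$ the coupling $(Y,Z)$ may be given by a permutation, so the law of $Y'$ is again in $\mathscr F_n$. ∎

On a general complete separable metric sample space one may use $c=\pi$.

**3. Stable estimators.** Let $(\Theta,\rho)$ be a Hadamard space. This means that $\Theta$ is complete and that any $a,b\in\Theta$ are joined by a geodesic $t_w$ $(0\le w\le1)$, with $\rho(t_w,b)=(1-w)\rho(a,b)$, such that for all $\theta$

$$\rho^2(t_w,\theta)\le(1-w)\rho^2(a,\theta)+w\rho^2(b,\theta)-w(1-w)\rho^2(a,b).\tag{2}$$

The main example is a closed convex subset of a Hilbert space. Another is the cone of positive definite matrices with its invariant Riemannian metric. An estimator is a mapping $S:\mathscr X\to\Theta$.

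DEFINITION. (i) The loss of $S$ at the price $\lambda\ge0$ is

$$L_S^\lambda(x,\theta)=\sup_y\{\rho^2(S(y),\theta)-\lambda c(x,y)\}.$$

(ii) An estimator $T$ is *$\Lambda$-stable* iff $\rho^2(T(x),T(y))\le\Lambda c(x,y)$ for all $x,y$.

Fix $\Lambda\ge0$. A *constraint* is a quadruple $(x,\theta,r,\lambda)$ with $r$ real and $0\le\lambda\le\Lambda$. Given a family of constraints, let $K(y)$ be the closed convex set of all $t$ such that

$$\rho^2(t,\theta)\le r+\lambda c(x,y)$$

for every member of the family. Call the family *consistent* iff no $K(y)$ is empty.

LEMMA 2. *Assume* (E). *If a family is consistent and $t^*\in K(z)$, it remains consistent when $(z,t^*,0,\Lambda)$ is added.*

PROOF. The case of the empty family is trivial. Otherwise fix $y$ and put

$$g(t)=\sup\{\rho^2(t,\theta)-r-\lambda c(x,y)\},\qquad f(t)=\rho^2(t,t^*)-\Lambda c(z,y),$$

the supremum being over the given family. The functions $f$, $g$ and $\max(f,g)$ are lower semicontinuous, bounded below and finite on $K(y)$. They inherit the uniform convexity (2). Hence minimizing sequences of $\max(f,g)$ are Cauchy, and its minimum $\gamma$ is attained. We have to show that $\gamma\le0$.

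Let $0<w<1$. Choose $y'$ by (E), choose $t'\in K(y')$, and let $t_w$ lie on the geodesic from $t'$ to $t^*$. For every constraint, (2) and (E) give

$$\begin{aligned}\rho^2(t_w,\theta)&\le r+\lambda\{(1-w)c(x,y')+wc(x,z)\}-\frac{w}{1-w}\rho^2(t_w,t^*)\\&\le r+\lambda c(x,y)-\frac{w}{1-w}f(t_w),\end{aligned}$$

where we used $\lambda\le\Lambda$. Thus

$$(1-w)g(t_w)+wf(t_w)\le0.\tag{3}$$

Suppose $\gamma>0$. The set of pairs $(a,b)$ with $a\ge g(t)$ and $b\ge f(t)$ for some $t$ is convex, and it misses the quadrant $\{a<\gamma,\ b<\gamma\}$. By separation there is a $w\in[0,1]$ with $(1-w)g+wf\ge\gamma$ wherever $g$ is finite. Since $f$ and $g$ are bounded below, we can move $w$ slightly towards ½ and keep this combination positive. This contradicts (3). ∎

THEOREM 1. *Let $c$ fulfill* (E), *let $\Theta$ be a Hadamard space, and let $\Lambda\ge0$.*

(i) *For every estimator $S$ there is a $\Lambda$-stable estimator $T$ such that $L_T^\lambda(x,\theta)\le L_S^\lambda(x,\theta)$ for all $x$, all $\theta$ and all $\lambda\in[0,\Lambda]$.*

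(ii) *If $T$ is $\Lambda$-stable and $L_S^\Lambda\le L_T^\Lambda$ everywhere, then $S=T$.*

*Hence, in the pointwise ordering of the losses $L^\Lambda$, the admissible estimators are exactly the $\Lambda$-stable ones, and they form the minimal complete class.*

PROOF. (i) Start with all constraints $(x,\theta,L_S^\lambda(x,\theta),\lambda)$ whose third entry is finite. They are consistent, because $S(y)\in K(y)$.

The union of a chain of nonempty consistent families is consistent. Indeed, the corresponding sets $K(y)$ are nested, bounded, closed and convex. By (2), their points nearest to a fixed point form a Cauchy net, and its limit belongs to all of them.

By Zorn's lemma there is a maximal consistent family containing the initial one. For this family choose $T(z)\in K(z)$ for every $z$. The initial constraints say that $L_T^\lambda\le L_S^\lambda$. By Lemma 2 and maximality, the family contains every $(z,T(z),0,\Lambda)$. These constraints say that $T$ is $\Lambda$-stable.

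(ii) Stability means that $L_T^\Lambda(x,T(x))=0$. Therefore $\rho^2(S(x),T(x))\le L_S^\Lambda(x,T(x))\le0$. ∎

COROLLARY. *Under the same assumptions, a mapping which is $\Lambda$-stable on a subset of $\mathscr X$ has a $\Lambda$-stable extension to $\mathscr X$.*

PROOF. Consider the constraints $(x,T(x),0,\Lambda)$ with $x$ in the subset. By Lemma 2, a maximal consistent subfamily contains all of them. Continue as in Theorem 1. ∎

Thus a model $\{F_\theta\}\subset\mathscr F$ has a Fisher consistent $\Lambda$-stable functional iff $\rho^2(\theta,\theta')\le\Lambda c(F_\theta,F_{\theta'})$ for all $\theta,\theta'$. Hampel (1971) remarks that the model itself must be robust in some sense. For the cost (1), this is the only obstruction.

Pointwise domination implies domination of the expected penalized loss in every model. Because Theorem 1 treats all prices up to $\Lambda$ at once, it also applies to an adversary with a fixed budget. Let $\mathscr X$ be a separable metric space, let $c$ be bounded and continuous, and let estimators be Borel measurable. Stable estimators are then continuous. For a law $W$ on $\mathscr X$ put

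$$R_S(W,\theta,\beta)=\sup\{E\rho^2(S(Y),\theta):\ X\sim W,\ Ec(X,Y)\le\beta\}.$$

For $\mathscr X=\mathscr F_n$, $W$ is the law of the whole sample, and the perturbed observations may be arbitrarily dependent. Neighborhoods of this kind underlie Hampel's Π-robustness. A *model* is any nonempty set of pairs $(W,\theta)$.

THEOREM 2. *Add these assumptions to those of Theorem* 1, *and let $\beta>0$.*

(i) *The estimator $T$ of Theorem* 1 *satisfies $R_T(W,\theta,\beta)\le R_S(W,\theta,\beta)$ whenever the right side is at most $\Lambda\beta$.*

(ii) *Let $\Theta$ be compact. In any model, the minimax value $M=\inf_S\sup_{(W,\theta)}R_S(W,\theta,\beta)$ is attained by an $(M/\beta)$-stable estimator.*

PROOF. (i) The function $R(b)=R_S(W,\theta,b)$ is nonnegative and nondecreasing. It is concave, since couplings can be mixed. It therefore has a supergradient $\lambda$ at $\beta$, with $0\le\lambda\le R(\beta)/\beta\le\Lambda$. For every coupling with $X\sim W$,

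$$E\{\rho^2(S(Y),\theta)-\lambda c(X,Y)\}\le R(\beta)-\lambda\beta .$$

The function $L_S^\lambda(\cdot,\theta)$ is a supremum of continuous functions on a separable metric space, so it is the supremum over a countable set $\{y_j\}$. Let $Y$ be the best of $y_1,\dots,y_m$ for the given $X$, and let $m\to\infty$. This gives $EL_S^\lambda(X,\theta)\le R(\beta)-\lambda\beta$. Hence

$$R_T(W,\theta,\beta)\le EL_T^\lambda(X,\theta)+\lambda\beta\le R(\beta).$$

(ii) Apply (i) to estimators whose maximal risks $M_j$ tend to $M$, with $\Lambda=M_j/\beta$. The resulting estimators are equicontinuous, so a subsequence converges pointwise. Its limit is $(M/\beta)$-stable. By bounded convergence for each coupling, its maximal risk is at most $M$. ∎

COROLLARY. *Let $\Theta\subset R^k$ be compact and convex, and fix $\beta>0$. For each $n$ let a model on $\mathscr F_n$ be given, with the cost* (1). *Then there is a sequence of minimax estimators which is robust and Π-robust at every $F\in\mathscr F$.*

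PROOF. The estimators of Theorem 2 are all $(\operatorname{diam}^2\Theta/\beta)$-stable, and $c\le2\pi$. So they satisfy condition (B) of Hampel (1971) with $\mathscr E_n=\mathscr F_n$. By his Lemma 1 and Theorem 4, (B) implies both properties. ∎

**4. A local and equivariant version.** Data will now be measurable mappings $i\mapsto x_i$ from $I$ to $R^p$. Here $I$ is $\{1,\dots,n\}$ or $[0,1]$, with the uniform distribution, and $P_x$ denotes the law of $x$. We treat two cases together.

(a) $\Theta=R^k$, $A(t)=|t|^2/2$, and $\Sigma_t$ is the $p\times p$ identity matrix.

(b) $\Theta$ is the set of nondegenerate normal laws $F_t=N(\mu_t,\Sigma_t)$ on $R^p$, in the natural coordinates $t=(\Sigma_t^{-1}\mu_t,\Sigma_t^{-1})$, and $A$ is the log-partition function. The affine group acts linearly on these coordinates.

In both cases $\Theta$ is convex. Put

$$D(s,t)=A(s)-A(t)-A'(t)(s-t),\qquad \|v\|_t^2=A''(t)(v,v).$$

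In case (a), $D$ is half the squared error. In case (b), $D(s,t)$ is the Kullback–Leibler divergence $\mathrm{KL}(F_t\,\|\,F_s)$, and $\|\cdot\|_t$ is the Fisher norm. Perturbations are measured in the units of $t$ by

$$d_t^2(x,y)=E_i\big[1-\exp\{-\tfrac12(x_i-y_i)^{\mathsf T}\Sigma_t^{-1}(x_i-y_i)\}\big].$$

The integrand lies between $c_0/3$ and $c_0$, computed in the norm given by $\Sigma_t^{-1}$. With $u\sim N(0,\Sigma_t^{-1})$ we have $2d_t^2(x,y)=E|e^{\sqrt{-1}\,u\cdot x_i}-e^{\sqrt{-1}\,u\cdot y_i}|^2$, so $d_t$ is a pseudo-metric.

LEMMA 3. *For every $\omega$ there is a $C=C(\omega)\ge1$, independent of the dimensions, with the following properties. The set $B=\{s:D(s,t)\le\omega\}$ is compact and convex. For $s\in B$, the norms $\|\cdot\|_s$ and $\|\cdot\|_t$ agree within the factor $C$, and so do $d_s$ and $d_t$. For $s,s'\in B$,*

$$\frac{1}{2C^2}\|s-s'\|_t^2\le D(s,s')\le\frac{C^2}{2}\|s-s'\|_t^2\le4C^4\omega.\tag{4}$$

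PROOF. Case (a) is clear. In case (b) we may take $F_t$ to be standard normal. If $\ell_j$ are the eigenvalues of $\Sigma_s^{-1}$, then

$$2D(s,t)=\sum_j(\ell_j-1-\log\ell_j)+\mu_s^{\mathsf T}\Sigma_s^{-1}\mu_s.\tag{5}$$

So $\ell_j$, $1/\ell_j$ and $|\mu_s|$ are bounded on $B$ in terms of $\omega$. This gives compactness. It also compares $d_s$ with $d_t$, because $1-e^{-az}\le a(1-e^{-z})$ for $a\ge1$ and $z\ge0$. For $v=(b,V)$, the number $\|v\|_s^2$ is the variance of $b\cdot z-\frac12z^{\mathsf T}Vz$ under $F_s$. With $|\cdot|_F$ the Frobenius norm, this variance is

$$|\Sigma_s^{1/2}(b-V\mu_s)|^2+\tfrac12|\Sigma_s^{1/2}V\Sigma_s^{1/2}|_F^2,$$

which is comparable with $|b|^2+\frac12|V|_F^2$. Convexity of $B$ follows from that of $A$, and (4) follows from Taylor's formula on $B$. ∎

The next lemma expresses the cost as a linear function of a probability measure, even though its units vary. It uses the Fourier representation of the Gaussian kernel, as do the random features of Rahimi and Recht (2007). For a pair $a=(y,s)$ let $Q_a$ be the law of $(i,u,v)$, where $i$ is uniform, $u\sim N(0,\Sigma_s^{-1})$ is independent of $i$, and $v\in[0,2\pi)$ has the conditional density

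$$\{1+\tfrac12\cos(v-u\cdot y_i)\}/2\pi .$$

Put $g_x(i,u,v)=1-4\cos(v-u\cdot x_i)$.

LEMMA 4. *For $a=(y,s)$ and all $x,x',t$,*

$$\int g_x\,dQ_a=d_s^2(x,y),\qquad\int(g_x-g_{x'})^2\,dQ_a\le24\,d_s^2(x,x'),$$

$$\mathrm{KL}(Q_a\,\|\,Q_{(x,t)})\le D(s,t)+\tfrac12d_s^2(x,y).$$

PROOF. Over a period, the mean of $\cos(v-\alpha)\cos(v-\alpha')$ is $\frac12\cos(\alpha-\alpha')$, and the mean of $\{\cos(v-\alpha)-\cos(v-\alpha')\}^2$ is $1-\cos(\alpha-\alpha')$. The conditional density lies between $\frac12$ and $\frac32$ times the uniform one. Averaging over $u$ and $i$ gives the first two assertions.

For the third use the chain rule. The divergence of the laws of $u$ is zero in case (a). In case (b) it is $D(s,t)$ without the last term of (5). The divergence of the conditional laws of $v$ is at most their $\chi^2$-divergence, which is at most $\frac12\{1-\cos u\cdot(x_i-y_i)\}$. ∎

Since many estimators are defined by minima which need not be unique, we let $S(x)$ be a subset of $\Theta$, possibly empty.

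DEFINITION. Let $N(x,r)$ be the set of pairs $(y,s)$ such that $s\in S(y)$ and $d_t(x,y)\le r$ for some $t\in S(x)$. Let $U=U(R,\omega)$ be the set of $x$ such that $S(x)$ is nonempty and $D(s,s')\le\omega$ for all $(y,s),(y',s')\in N(x,R)$.

Thus $U$ consists of the data at which perturbations of size $R$ do not make $S$ break down. No continuity of $S$ is assumed.

THEOREM 3. *In either case, given $R,\omega>0$, there are positive numbers $r,\lambda_0,C_1$, depending only on $R$ and $\omega$, with the following property. For every $S$ and every $\lambda\ge\lambda_0$ there is a mapping $T:U\to\Theta$ such that:*

(i) *$T(x)$ lies in the closed convex hull of $\{s:(y,s)\in N(x,R)\}$;*

(ii) *for every $\theta$,*
$$D(T(x),\theta)\le\sup_{(y,s)\in N(x,R)}\{D(s,\theta)-\lambda d_s^2(x,y)\};$$

(iii) *if $x,x'\in U$, $t\in S(x)$ and $d_t(x,x')\le r$, then*
$$\|T(x)-T(x')\|_t\le C_1\lambda\,d_t(x,x');$$

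(iv) *$T$ inherits from $S$ invariance under measure preserving relabelings of $I$, equivariance under rigid motions in case* (a), *and affine equivariance in case* (b).

PROOF. Take $C$ from Lemma 3, and put $r=R/(2C)$ and $\kappa=2\lambda+\frac12$. For a finitely supported probability measure $\nu$ on pairs $a=(y,s)$, write $t_\nu=E_\nu s$ and $Q_\nu=E_\nu Q_a$. For all $t$ and $Q$,

$$\begin{aligned}E_\nu D(s,t)&=E_\nu D(s,t_\nu)+D(t_\nu,t),\\ E_\nu \mathrm{KL}(Q_a\|Q)&=E_\nu \mathrm{KL}(Q_a\|Q_\nu)+\mathrm{KL}(Q_\nu\|Q).\end{aligned}\tag{6}$$

Define

$$H(\nu)=E_\nu\{D(s,t_\nu)+\mathrm{KL}(Q_a\|Q_\nu)\},$$

$$J_x(\nu)=H(\nu)-\kappa E_\nu d_s^2(x,y)=H(\nu)-\kappa\int g_x\,dQ_\nu .$$

For $x\in U$ let $V(x)$ be the supremum of $J_x$ over all $\nu$ carried by $N(x,R)$. It is finite by (6) and Lemma 4. It is nonnegative, since $J_x$ vanishes for the point mass at $(x,t)$ with $t\in S(x)$. We shall define $T(x)$ as the limit of $t_\nu$ along maximizing sequences. The convergence is of the kind familiar from channel capacity (Kemperman (1974)).

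*Step* 1: *the supremum is unchanged if $\nu$ is restricted to $N(x,r)$.* Write $\nu=(1-\alpha)\nu_1+\alpha\nu_2$, with $\nu_1$ carried by $N(x,r)$ and $\nu_2$ by the rest of $N(x,R)$. For $a=(y,s)$ in this rest, Lemmas 3 and 4 and convexity give

$$D(s,t_{\nu_1})\le4C^4\omega,\qquad \mathrm{KL}(Q_a\|Q_{\nu_1})\le\omega+\tfrac12,\qquad d_s(x,y)\ge r/C .$$

Choose $\lambda_0\ge1$ so that $2\lambda_0r^2/C^2\ge4C^4\omega+\omega+\frac12$. By (6),

$$J_x(\nu)\le E_\nu\{D(s,t_{\nu_1})+\mathrm{KL}(Q_a\|Q_{\nu_1})-\kappa d_s^2(x,y)\}\le(1-\alpha)J_x(\nu_1).$$

The restricted supremum is also nonnegative, so the claim follows.

*Step* 2: *comparison of two data sets.* Let $x,x',t$ be as in (iii). The pseudo-metrics belonging to elements of $S(x)\cup S(x')$ agree within the factor $C$. Hence $N(x,r)\cup N(x',r)$ is contained in both $N(x,R)$ and $N(x',R)$. Choose $\nu$ on $N(x,r)$ and $\nu'$ on $N(x',r)$ with

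$$J_x(\nu)\ge V(x)-\eta,\qquad J_{x'}(\nu')\ge V(x')-\eta .$$

Let $\bar\nu=(\nu+\nu')/2$, with means $\bar t$ and $\bar Q$. Write $dQ_\nu=(1+h)\,d\bar Q$ and $dQ_{\nu'}=(1-h)\,d\bar Q$. By (6), (4) and the inequality $(1+h)\log(1+h)+(1-h)\log(1-h)\ge h^2$,

$$\begin{aligned}2H(\bar\nu)-H(\nu)-H(\nu')&=D(t_\nu,\bar t)+D(t_{\nu'},\bar t)+\mathrm{KL}(Q_\nu\|\bar Q)+\mathrm{KL}(Q_{\nu'}\|\bar Q)\\&\ge\frac{\|t_\nu-t_{\nu'}\|_t^2}{4C^2}+\int h^2\,d\bar Q .\end{aligned}$$

On the other hand, $J_x(\bar\nu)\le J_x(\nu)+\eta$ and $J_{x'}(\bar\nu)\le J_{x'}(\nu')+\eta$. Adding these two inequalities, we find that the left side above is at most

$$\kappa\int(g_{x'}-g_x)h\,d\bar Q+2\eta\le\int h^2\,d\bar Q+\frac{\kappa^2}{4}\int(g_x-g_{x'})^2\,d\bar Q+2\eta .$$

The terms in $h^2$ cancel, and Lemma 4 yields

$$\|t_\nu-t_{\nu'}\|_t^2\le24C^4\kappa^2d_t^2(x,x')+8C^2\eta.\tag{7}$$

With $x'=x$, this shows that $t_\nu$ has one and the same limit along all maximizing sequences on $N(x,r)$. The limit lies in $\Theta$ by Lemma 3. Call it $T(x)$. Then (i) holds, and (7) gives (iii) with $C_1=15C^2$.

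*Step* 3: *the error.* Put $\Gamma=E_\nu D(s,t_\nu)$ and $e=E_\nu d_s^2(x,y)$. Use (6) with $Q=Q_{(x,t_\nu)}$, and then Lemma 4. This gives

$$-\eta\le J_x(\nu)\le2\Gamma+\tfrac12e-\kappa e=2(\Gamma-\lambda e).$$

Therefore

$$D(t_\nu,\theta)=E_\nu D(s,\theta)-\Gamma\le E_\nu\{D(s,\theta)-\lambda d_s^2(x,y)\}+\eta/2,$$

and (ii) follows as $\eta\to0$.

*Step* 4: *equivariance.* Under $z\mapsto Gz+b$, all the laws $Q_a$ are transformed by the single bijection $(i,u,v)\mapsto(i,u',v+u'\cdot b)$, where $u'=G^{-\mathsf T}u$ and the last entry is taken modulo $2\pi$. A relabeling acts on $i$ alone. So the transformations in (iv) preserve $J$. They also commute with the formation of $t_\nu$. Uniqueness of the limit proves (iv). ∎

Suppose $I=[0,1]$ and $S(x)$ depends only on $P_x$. Then so does $T(x)$. Indeed, if $P_x=P_{x'}$, a relabeling of $x$ comes uniformly as close to $x'$ as we wish: partition $R^p$ into small cubes and match their preimages. Now apply (iv) and (iii).

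COROLLARY. *Let a functional $S$ with values in $R^k$ satisfy $|S(P)-\theta|\le b$ whenever $\pi(P,G_\theta)\le\delta$, for some model $\{G_\theta\}$ on $R^p$. Let $\delta'<\delta$. On the union of the $\delta'$-neighborhoods there is a functional $T$ with the same bound $b$, such that $|T(P)-T(P')|^2\le Lc(P,P')$ whenever $c(P,P')\le1/L$. The constant $L$ depends only on $b$ and $\delta-\delta'$.*

PROOF. Use case (a) with $3R^2=(\delta-\delta')^3$ and $\omega=2b^2$, and realize an optimal coupling on $[0,1]$. ∎

**5. Location and scatter with breakdown point ½.** We remain in case (b). For a difference $M$ of two probability measures put

$$\|M\|_*=\sup|M\{q\le0\}|,$$

where $q$ runs over the polynomials of degree at most two. These are the sets used in the minimum distance method of Yatracos (1985). The norm is affine invariant, and it is not increased by convolution with a probability measure. It is at most the total variation distance, with equality for two normal laws. Let $c_\theta$ be the cost (1) computed in the norm given by $\Sigma_\theta^{-1}$.

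LEMMA 5. *For every $\beta<1$ there are $\tau\in(0,1]$ and $K$, independent of $p$, such that*

$$v=\|(F_s-F_t)*N(0,\tau^2(\Sigma_s+\Sigma_t))\|_*\le\beta\quad\text{implies}\quad D(s,t)\le Kv^2 .$$

PROOF. We may assume $\Sigma_s=\operatorname{diag}(1+a_j)$ and $\Sigma_t=\operatorname{diag}(1-a_j)$. Put $m=\mu_s-\mu_t$, $\gamma=1+2\tau^2$ and $\xi^2=\sum a_j^2+|m|^2$. The Hellinger affinity of the two convolved laws is

$$\prod_j(1-a_j^2/\gamma^2)^{1/4}\exp\{-|m|^2/(8\gamma)\},$$

and it is at least $1-v\ge1-\beta$. Choose $\tau$ so that $\gamma^2\{1-(1-\beta)^4\}<1$. Then the $|a_j|$ are bounded away from 1, and $\xi$ is bounded, in terms of $\beta$ alone. By (5), both $D(s,t)$ and the divergence of the convolved laws are comparable with $\xi^2$.

Let $\ell$ be the log likelihood ratio of the convolved laws, and take expectations under the second. Its variance is the squared Fisher norm of the difference of their parameters. By (4), $E\ell^2$ is therefore at least a positive constant times $\xi^2$. Since $\ell$ is a quadratic polynomial in normal variables, hypercontractivity gives $E\ell^4\le81(E\ell^2)^2$ (Janson (1997), Chapter 5). By the Paley–Zygmund inequality, $\ell^2\ge E\ell^2/4$ with probability at least $1/144$. Hence

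$$2v=E|e^\ell-1|\ge\tfrac1{144}\big(1-\exp\{-\tfrac12(E\ell^2)^{1/2}\}\big).$$

As $\xi$ is bounded, the right side is at least a positive constant times $\xi$. ∎

THEOREM 4. *In every dimension $p$ there is an affine equivariant functional $T$ of location and scatter, defined on an affine invariant set of distributions, with the following property. For each $\varepsilon<\frac12$ there is a constant $C_\varepsilon$, independent of $p$, such that whenever $\|P-F_\theta\|_*\le\varepsilon$ and $c_\theta(P,P')\le1/C_\varepsilon$, the functional is defined at $P$ and $P'$, and*

$$D(T(P),\theta)\le C_\varepsilon\|P-F_\theta\|_*^2,\qquad D(T(P'),T(P))\le C_\varepsilon\,c_\theta(P,P').$$

PROOF. Put $\varepsilon_j=\frac12-2^{-j-1}$ for $j\ge1$. We first construct a functional for each $j$. All constants in this construction depend on $j$ alone.

*The initial estimator.* Take $\tau$ and $K$ from Lemma 5 with $\beta=\frac12+\varepsilon_{j+3}$, and put

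$$\Delta_j(P,t)=\|(P-F_t)*N(0,\tau^2\Sigma_t)\|_*\le\|P-F_t\|_*,\qquad m_j(P)=\inf_t\Delta_j(P,t).$$

A further convolution and the triangle inequality give

$$\Delta_j(P,s)+\Delta_j(P,t)\le\beta\ \Rightarrow\ D(s,t)\le K\{\Delta_j(P,s)+\Delta_j(P,t)\}^2.\tag{8}$$

The total variation distance between a standard normal law and its translate by $z$ is at most $\min(|z|,1)$. Hence

$$|\Delta_j(P_x,t)-\Delta_j(P_y,t)|\le2\tau^{-1}d_t(x,y).\tag{9}$$

The function $\Delta_j(P,\cdot)$ is continuous. If $m_j(P)<\varepsilon_{j+3}$, its infimum is attained, by (8) and Lemma 3. Let $S_j(P)$ then be the set of minimizers, and let it be empty otherwise.

*Application of Theorem* 3. Put $R=\tau(\varepsilon_{j+3}-\varepsilon_{j+2})/2$, and suppose $m_j(P_x)<\varepsilon_{j+2}$. Let $(y,s)\in N(x,R)$, with $d_t(x,y)\le R$ and $t\in S_j(P_x)$. By (9),

$$\Delta_j(P_y,s)\le\Delta_j(P_y,t)<\varepsilon_{j+3},$$

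so $D(s,t)\le K$. Any two elements of $S_j(P_x)$ also have divergence at most $K$. Repeated use of (4) shows that $x\in U(R,\omega)$ for a constant $\omega$.

Suppose in addition that $\alpha=\Delta_j(P_x,\theta)\le\frac12$. By (8), $D(t,\theta)\le K$, and hence $D(s,\theta)\le K_1$. Lemma 3 and (9) now give

$$\Delta_j(P_y,s)\le\Delta_j(P_y,\theta)\le\alpha+K_2d_s(x,y).$$

If $\Delta_j(P_y,\theta)\le\frac12$, then (8) gives $D(s,\theta)\le4K\Delta_j^2(P_y,\theta)$. Otherwise $D(s,\theta)\le K_1\le4K_1\Delta_j^2(P_y,\theta)$. In either case

$$D(s,\theta)\le K_3\{\alpha^2+d_s^2(x,y)\}.$$

Apply Theorem 3 with $\lambda=\max(\lambda_0,K_3)$. We obtain an affine equivariant functional $T_j$ on $\{m_j<\varepsilon_{j+2}\}$. If $P_x$ and $P_{x'}$ lie in this set, $\Delta_j(P_x,\theta)\le\frac12$ and $d_\theta(x,x')\le1/K_4$, then

$$D(T_j(P_x),\theta)\le K_3\Delta_j^2(P_x,\theta),\qquad\|T_j(P_x)-T_j(P_{x'})\|_\theta\le K_4d_\theta(x,x').\tag{10}$$

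*Combination of the $T_j$.* Let $\chi_j(P)$ equal 1 if $m_j(P)\le\varepsilon_j$ and 0 if $m_j(P)\ge\varepsilon_{j+1}$, and let it be linear in $m_j(P)$ in between. Wherever some $\chi_j$ equals 1, define

$$T=\sum_jw_jT_j,\qquad w_j=\chi_j\prod_{l<j}(1-\chi_l).$$

This is a finite convex combination with invariant weights, so $T$ is affine equivariant.

Given $\varepsilon$, choose $J$ with $\varepsilon<\varepsilon_J$. From now on constants depend on $\varepsilon$ alone. Let $x,x'$ realize an optimal coupling of $P,P'$, and put $\delta=d_\theta(x,x')$, so that $\delta^2\le c_\theta(P,P')$. If $\delta$ is small enough, (9) shows that $\Delta_j(P,\theta)$ and $\Delta_j(P',\theta)$ are at most $\varepsilon_J$ for all $j\le J$. Thus $\chi_J=1$ at both distributions, and only indices $j\le J$ contribute. Convexity of $D(\cdot,\theta)$ and (10) give the first assertion. They also bound $D(T(P'),\theta)$ by a constant.

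Call an index $j\le J$ active if $\chi_j$ is nonzero at $P$ or at $P'$. Take an active $j$, and suppose that $m_j(P)\le m_j(P')$; the other case is symmetric. Then $m_j(P)<\varepsilon_{j+1}$, and any $t\in S_j(P)$ has bounded $D(t,\theta)$ by (8). By (9) and Lemma 3, $m_j(P')\le m_j(P)+K_5\delta$. For small $\delta$, both distributions therefore lie in the domain of $T_j$. It also follows that $|w_j(P)-w_j(P')|\le K_6\delta$ for all $j\le J$. Summing over the active indices, we have

$$T(P)-T(P')=\sum_j\{w_j(P)-w_j(P')\}\{T_j(P)-\theta\}+\sum_jw_j(P')\{T_j(P)-T_j(P')\}.$$

By (10) and (4), the norm $\|\cdot\|_\theta$ of this vector is at most $K_7\delta$. One more use of (4) gives the second assertion. ∎

By the first inequality and Lemma 3, $T$ is Fisher consistent and stays in a compact subset of $\Theta$ under any fraction $\varepsilon<\frac12$ of gross errors. No translation equivariant functional can tolerate more. By the second inequality, moving every point of such a contaminated distribution by a small Mahalanobis distance $\delta$ changes the estimate by at most a constant times $\delta$, in every dimension.

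**6. Examples and remarks.**

(i) Let $\mathscr X=\mathscr F$, with the cost (1). A functional which is discontinuous at even one distribution is stable for no $\Lambda$. By Theorem 1 it is strictly dominated at every price. This applies to the median, truncated to a compact interval.

(ii) Condition (E) cannot simply be dropped. Let $\mathscr X=\Theta=R$, $c(x,y)=|x-y|^3$ and $\Lambda>0$. Stable estimators are then constant, so their loss $L^\Lambda(x,x)$ is unbounded. For $S(x)=x$ it is bounded, and Theorem 1 fails.

(iii) Theorem 4 applies to samples of moderate size. The sets $\{q\le0\}$ have Vapnik–Chervonenkis dimension at most $(p+1)(p+2)/2$. Let $P_n$ be the empirical measure of $n$ independent observations from $F_\theta$, after a fraction $\varepsilon$ of them has been replaced arbitrarily. With probability at least $1-e^{-u}$, the usual uniform deviation bound gives

$$\|P_n-F_\theta\|_*\le\varepsilon+C\{(p^2+u)/n\}^{1/2}.$$

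If this bound stays away from ½, then $D^{1/2}(T(P_n),\theta)$ is at most a constant multiple of it, and the Lipschitz bound holds at $P_n$ itself. A sample size of order $p^2$ suffices.

(iv) Regard the last coordinate as a response. Each $t$ determines a linear regression function $f_t$ and a residual variance $\sigma_t^2$. The chain rule for the divergence gives

$$E_t(f_t-f_s)^2/\sigma_s^2\le2D(s,t).$$

Theorem 4 therefore provides a regression, scale and affine equivariant fit for normal carriers and errors. It tolerates any fraction below ½ of gross errors, leverage points included. Throughout these neighborhoods its response to rounding is bounded independently of the number of carriers.

(v) Our bounds allow an additional fraction $\eta$ of gross errors to move the estimate by order $\eta^{1/2}$. This order cannot be reduced in general. For the mean of a $p$-variate normal law with identity covariance, Iverson, Kamath, Mouzakis and Smith (2026) show that an estimator with mean squared error $O(p/n)$ has sensitivity at least of order $(\eta p/n)^{1/2}$, which is $\eta^{1/2}$ when $n$ is of order $p$.

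Some restriction of the domain in Theorem 4 is also necessary. For $p\ge2$, the only affine equivariant scatter functional which is weakly continuous at all distributions is zero (Dudley (2006)).
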